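# The limits of rerandomization for quantile treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization on the Mahalanobis distance is known to improve the estimation of quantile treatment effects (QTEs). We ask how much more any design can gain, for the difference in sample quantiles at a fixed level and two groups of equal size. Suppose first that the outcomes are exactly linear in a fixed number $K\ge3$ of covariates, drawn from a positive density with a mild tail bound. We show that, with high probability over the covariates, every rule with acceptance probability $p$ has worst-case mean squared error at least of order
$$n^{-1}\min\{1+\log(1/p),\,n\}^{-1/(K-1)},$$
and that this order is attained for elliptical covariates. The gain is thus only logarithmic in $1/p$, whereas for the average treatment effect it is polynomial, and no design improves on $n^{-1-1/(K-1)}$. We then consider two arbitrary covariates, with outcomes that increase along an unknown linear score in steps of at most $1/n$. For the least favorable covariates, the minimax mean squared error over all designs has exact order $n^{-5/3}$. This follows from a sharp discrepancy bound for planar $k$-sets.

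## 1 Introduction

Rerandomization discards treatment assignments until one of them balances the covariates well enough (Morgan and Rubin, 2012). For the average treatment effect (ATE), its benefit is well understood. Suppose that the outcomes are linear in $K$ covariates. Rerandomization on the Mahalanobis distance (ReM) with acceptance probability $p$ then multiplies the asymptotic variance by a factor of order $p^{2/K}$ (Li, Ding and Rubin, 2018), and a slowly vanishing $p$ removes the leading term altogether (Wang and Li, 2022).

Han and Wang (2026) extended this theory to quantile treatment effects. They showed that ReM reduces the asymptotic variance of the difference in sample quantiles by the fraction $(1-v_{K,a})\tilde R^2$. Here $v_{K,a}\to0$ as $p\to0$, and $\tilde R^2$ measures how well the covariates linearly predict the indicators of falling below the quantiles. Even perfectly predictive covariates leave a gap: for Gaussian covariates, noiseless linear outcomes and a constant effect, the limit of $\tilde R^2$ is at most $2/\pi$. One may hope to close the gap with another balance criterion (Li, Kang and Huang, 2021; Schindl and Branson, 2024) or another kind of design (Kallus, 2018; Harshaw et al., 2024).

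Two lines of work come closest to this question. Cytrynbaum (2026) proves lower bounds that hold for all designs. They concern the ATE over Hölder and Sobolev classes, where the difficulty comes from the size of the outcome model. In discrepancy theory, halfspaces on $n$ points in $\mathbb R^K$ have worst-case discrepancy of order $n^{1/2-1/(2K)}$ (Alexander, 1990; Chazelle, Matoušek and Sharir, 1995; Matoušek, 1995). This corresponds to a squared error of order $n^{-1-1/K}$ when all quantile levels must be balanced together. The lower bound does not apply to a single level, where the cutting hyperplane is determined by its direction and by the data. Neither line of work describes how the error depends on the acceptance probability.

This paper determines the best possible order of the error in two settings, always for the difference in sample quantiles under equal allocation.

First, we take $K\ge3$ independently sampled covariate dimensions with a regular joint density (Assumption 1) and noiseless linear outcomes. We prove that reducing the worst-case mean squared error by a large factor $F$ requires both $\log(1/p)$ and $n$ to be at least of order $F^{K-1}$. For elliptical covariates we construct a design that matches this bound for every $p$.

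Second, we take two arbitrary covariates, in keeping with the finite-population view, and monotone single-index outcomes with spacings at most $1/n$. The exact worst-case order is $n^{-5/3}$. It lies strictly between the order $n^{-3/2}$ given by halfplane discrepancy and the order $n^{-2}$ that the first result would suggest. To our knowledge, both the lower and the upper bounds are new in both settings.

Section 2 fixes notation, and Section 3 states three finite-sample lemmas. Sections 4 and 5 treat the two settings, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem set up

### 2.1 Finite population and the QTE estimator

There are $n$ units, with $n$ even. Unit $i$ has covariates $X_i\in\mathbb R^K$ and potential outcomes $Y_i(1),Y_i(0)$. Fix $\alpha\in(0,1)$ and put
$$n_1=n/2,\qquad k=\lceil\alpha n\rceil,\qquad k'=\lceil\alpha n_1\rceil=\lceil k/2\rceil .$$
The QTE is $\tau_\alpha=q_1-q_0$, where $q_z$ is the $k$th smallest of $Y_1(z),\dots,Y_n(z)$.

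Let $\mathcal Z$ be the set of assignments $Z\in\{0,1\}^n$ with $n_1$ treated units. The estimator is $\hat\tau_\alpha=\hat q_1-\hat q_0$, where $\hat q_z$ is the $k'$th smallest outcome in group $z$. We write $\chi_i=2Z_i-1$ and $\chi(S)=\sum_{i\in S}\chi_i$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and $\sigma$ is the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^K$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

### 2.2 Designs and acceptance probabilities

A *design* is a probability law $D$ on $\mathcal Z$, which may depend on the covariates in any way. The completely randomized experiment (CRE) is the uniform law. For $p\in(0,1]$, define
$$\mathcal D(p)=\Big\{D:\ D(z)\le \frac1{p|\mathcal Z|}\text{ for all }z\in\mathcal Z\Big\},\qquad h(p)=\min\{1+\log(1/p),\,n\}.$$
Every rerandomization rule that accepts with probability at least $p$ gives a design in $\mathcal D(p)$. Conversely, $D\in\mathcal D(p)$ arises by accepting a CRE draw $z$ with probability $p|\mathcal Z|D(z)$. The class $\mathcal D(1)$ contains only the CRE. The class $\mathcal D(2^{-n})$ contains every design, including matched pairs and deterministic allocations.

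For a class $\mathcal Y$ of potential outcomes, the minimax risk is
$$\mathcal R_n(p,\mathcal Y)=\inf_{D\in\mathcal D(p)}\ \sup_{Y\in\mathcal Y}\ \mathbb E_D(\hat\tau_\alpha-\tau_\alpha)^2 .$$
The expectation is over the assignment only, so the risk is a function of the covariates.

## 3 Non-asymptotic bounds for ranks and random sums

Our first lemma connects quantile estimation with the balance of a single set. Fix an ordering of the units. Let $S_j$ be the first $j$ units, and let $\rho_z$ be the position of the $k'$th unit of group $z$.

**Lemma 1.** (i) Every assignment satisfies $|\rho_1-\rho_0|\ge|\chi(S_k)|$.

(ii) Suppose that a design satisfies $\|\chi(A)\|_{L^6}\le C_0|A|^{1/2}$ for all sets $A$, and $\|\chi(S_k)\|_{L^6}\le C_0\Delta^{1/2}$ for some $\Delta\ge1$. Then $\mathbb E(\rho_z-k)^2\le C\Delta$ for $z=0,1$, where $C$ depends only on $C_0$.

The second lemma supplies designs with a prescribed acceptance probability. It applies the Gram–Schmidt walk of Bansal et al. (2019) to blocks of random pairs, with vectors augmented as in Harshaw et al. (2024).

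**Lemma 2.** Let $v_1,\dots,v_n$ be vectors of norm at most one, and let $1\le H\le n/2$ be an integer. There is a design in $\mathcal D(4^{-H})$, treating each unit with probability $1/2$, such that for all vectors $u$ and all $a\in\mathbb R^n$,
$$\Big\|\sum_i\chi_i(\langle u,v_i\rangle+a_i)\Big\|_{L^6}\le C\big(\sqrt{n/H}\,|u|+|a|\big),$$
where $C$ is absolute. The CRE satisfies this inequality for $u=0$.

The third lemma is a small-ball inequality. Its exponent may be any fixed multiple of the sample size, which will let us rule out all assignments at once.

**Lemma 3.** For every $A\ge1$ there is $c_A>0$ with the following property. Let $\xi_1,\dots,\xi_m$ be i.i.d. in $\mathbb R^d$, with $|\xi_1|\ge1$ almost surely and $\mathbb E\langle\xi_1,e\rangle^2\le\lambda$ for all unit vectors $e$. If $1\le r\le Am$ and $\lambda r\le c_A$, then
$$\sup_{u}\ \mathbb P\Big(\Big|\sum_{i=1}^m\xi_i-u\Big|^2\le \frac m{48}\Big)\le e^{-r}.$$

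## 4 Minimax risk at a given acceptance probability

In this section the covariates predict the outcomes perfectly. Let $\mathcal Y_{\rm lin}$ consist of the outcomes
$$Y_i(z)=\mu_z+\beta_z^\top X_i,\qquad \mu_z\in\mathbb R,\quad|\beta_z|\le1 .$$
A lower bound for $\mathcal Y_{\rm lin}$ also holds for every larger class.

**Assumption 1.** The dimension $K\ge3$ is fixed. The $X_i$ are i.i.d. with a density $f$ that is bounded away from zero on bounded sets and satisfies $f(x)\le C(1+|x|)^{-K-1}$.

Assumption 1 covers nondegenerate Gaussian laws, as in the numerical simulations of Han and Wang (2026), and multivariate $t$ laws with at least one degree of freedom. It requires neither symmetry nor smoothness.

For $\beta\in\mathbb S$, let $\hat q_1(\beta)$ and $\hat q_0(\beta)$ be the two sample quantiles of the scores $\beta^\top X_i$, and define
$$Q(Z)=\int\{\hat q_1(\beta)-\hat q_0(\beta)\}^2\,d\sigma(\beta).$$
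This is the squared error of $\hat\tau_\alpha$ in the constant-effect model $\beta_1=\beta_0=\beta$, averaged over directions.

**Theorem 1.** Under Assumption 1, for every $\epsilon>0$ there is $c=c(\epsilon,\alpha,f)>0$ such that the following holds for all large even $n$, with probability at least $1-\epsilon$ over the covariates. For every $p\in(0,1]$ and every $D\in\mathcal D(p)$,
$$\mathbb P_D\Big(Q(Z)\ge \frac{2c}{n\,h(p)^{1/(K-1)}}\Big)\ge\frac12 .$$
Consequently, $\mathcal R_n(p,\mathcal Y_{\rm lin})\ge c\,n^{-1}h(p)^{-1/(K-1)}$ for every $p$.

Theorem 1 concerns the estimator itself, without any linearization. The CRE has risk of order $1/n$, which gives the following limit on efficiency gains.

**Corollary 1.** Under Assumption 1, for every $\epsilon>0$ there is $C$ such that, for all large even $n$ and with probability at least $1-\epsilon$,
$$\frac{\mathcal R_n(1,\mathcal Y_{\rm lin})}{\mathcal R_n(p,\mathcal Y_{\rm lin})}\le C\min\{1+\log(1/p),\,n\}^{1/(K-1)}\quad\text{for all }p\in(0,1].$$

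In particular, a rule that needs polynomially many draws on average gains at most a factor of order $(\log n)^{1/(K-1)}$. The bound is sharp under one more condition.

**Assumption 2.** The covariates are elliptical: $X_i=\mu+\Sigma U_i$, where $\Sigma$ is invertible and $U_i$ is spherically symmetric.

**Theorem 2.** Under Assumptions 1 and 2, for every $\epsilon>0$ there are $c,C>0$ such that, for all large even $n$ and with probability at least $1-\epsilon$,
$$\frac{c}{n\,h(p)^{1/(K-1)}}\le\mathcal R_n(p,\mathcal Y_{\rm lin})\le \frac{C}{n\,h(p)^{1/(K-1)}}\quad\text{for all }p\in(0,1].$$
In particular, the minimax risk over all designs has order $n^{-1-1/(K-1)}$.

*Remark 1.* The exponent has a simple interpretation. A linear model requires $K$ means to be balanced for the ATE. For the QTE it requires a whole sphere of halfspaces to be balanced. Replacing a direction by another at distance $1/F$ misclassifies a fraction of about $1/F$ of the units. A gain of $F$ therefore needs about $F^{K-1}$ balanced directions, and each costs a constant factor in acceptance probability.

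## 5 Minimax risk with two arbitrary covariates

Now let $X_1,\dots,X_n$ be arbitrary distinct points of $\mathbb R^2$. With no distribution to control the spacing of the outcomes, we bound the spacing directly. Let $\mathcal Y_{\rm idx}$ consist of the outcomes with the following property for each $z$: there is $\beta_z$ such that the scores $\beta_z^\top X_i$ are distinct and, when the units are listed by increasing score, the successive increments of $Y_i(z)$ lie in $[0,1/n]$.

Call $S$ a *$k$-set* if it consists of the first $k$ units in the ordering by some linear score without ties. By Lemma 1, the design problem is to balance the $k$-sets.

**Proposition 1.** (i) For any $n$ distinct points in the plane and any $k$, there are vectors $v_i$ and $u_S$ with $|v_i|\le1$ and $|u_S|\le Cn^{1/6}$ such that $\mathbb 1\{i\in S\}=\langle u_S,v_i\rangle$ for all units $i$ and all $k$-sets $S$. The constant $C$ is absolute.

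(ii) For $k=\lceil\alpha n\rceil$ and all large even $n$, there are $n$ distinct points in the plane such that every design has a $k$-set $S$ with $\mathbb E_D\,\chi(S)^2\ge c(\alpha)\,n^{1/3}$.

Part (i) bounds the factorization norm $\gamma_2$ of the $k$-sets; see Matoušek, Nikolov and Talwar (2020) for its role in discrepancy theory. The largest possible *number* of $k$-sets is a long-studied problem (Dey, 1998; Tóth, 2001; OpenAI, 2026). We use Dey's technique, but we do not need to know that number.

**Theorem 3.** Let $K=2$. There are $c,C>0$, depending only on $\alpha$, such that for all large even $n$,
$$c\,n^{-5/3}\le\sup_{X_1,\dots,X_n}\ \inf_D\ \sup_{Y\in\mathcal Y_{\rm idx}}\mathbb E_D(\hat\tau_\alpha-\tau_\alpha)^2\le C\,n^{-5/3},$$
where the infimum is over all designs.

The lower bound uses a zero treatment effect and the equally spaced outcomes $1/n,2/n,\dots,1$. The obstruction therefore comes from the geometry of the covariates, and not from any irregularity of the outcome distribution near its quantile.

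## 6 Summary and Discussion

We have found the order of the best achievable error of the difference in sample quantiles in two models. For elliptical covariates and linear outcomes, the gap left by ReM can be closed, but only at the rate $\{\log(1/p)\}^{-1/(K-1)}$. Rejection sampling is thus an expensive way to balance quantiles. The design of Theorem 2, which uses the covariate law, is instead sampled directly. For two arbitrary covariates, a single quantile level is polynomially easier to balance than all levels together.

The results have limits. They concern the unadjusted estimator, and they do not constrain estimators that fit an outcome model. The constants are not explicit and depend on $K$. We have also not determined the worst-case order for arbitrary covariates when $K\ge3$, or its dependence on $p$ when $K=2$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(i) Let $N_z$ be the number of units of group $z$ in $S_k$. By symmetry, assume $N_1>N_0$. Then $N_1\ge k'>N_0$, so $\rho_1\le k-(N_1-k')$ and $\rho_0\ge k+(k'-N_0)$. Subtracting gives the claim.

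(ii) Let $t\ge1$ be an integer. If $\rho_1>k+t$, then $S_{k+t}$ contains at most $k'-1<k/2$ treated units, so $\chi(S_{k+t})<-t$. If $\rho_1<k-t$, then similarly $\chi(S_{k-t})\ge t$. Since $\|\chi(S_{k\pm t})\|_{L^6}\le C_0(\sqrt\Delta+\sqrt t)$, Markov's inequality gives
$$\mathbb P(|\rho_1-k|>t)\le C\min\{1,\ \Delta^3t^{-6}+t^{-3}\}.$$
Multiply by $2t+1$ and sum over $t$. The argument for $\rho_0$ is the same. ∎

### A.2 Proof of Lemma 2

We use the theorem of Bansal et al. (2019). For any vectors $b_1,\dots,b_H$ of norm at most one, there are random signs $\varepsilon_l$ with $\mathbb E\exp\langle\theta,\sum_l\varepsilon_lb_l\rangle\le\exp(C|\theta|^2)$ for all $\theta$, where $C$ is absolute.

Arrange the units uniformly at random in ordered pairs $(i_j,i_j')$. Split the pairs into $H$ blocks of at most $n/H$ pairs each. Independently in each block $l$, draw uniform signs $\eta_j$ conditioned on
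$$|w_l|^2\le 8n/H,\qquad w_l=\sum_{j\in\text{block }l}\eta_j(v_{i_j}-v_{i_j'}).$$
This event has probability at least $1/2$ by Markov's inequality. Apply the cited theorem to $b_l=(w_l/\sqrt{16n/H},\ e_l/\sqrt2)$, where $e_l$ is the $l$th coordinate vector of $\mathbb R^H$. For $j$ in block $l$, set $\chi_{i_j}=-\chi_{i_j'}=\varepsilon_l\eta_j$.

Given the pairing, each value of $\eta$ has probability at most $2^H2^{-n/2}$, and at most $2^H$ values of $\eta$ can lead to a given assignment. Uniform signs on a uniform pairing produce the CRE. Hence the design lies in $\mathcal D(4^{-H})$.

Put $A_l=\sum_{j\in\text{block }l}\eta_j(a_{i_j}-a_{i_j'})$. Given the pairing and $\eta$, the sum in the lemma is sub-Gaussian with variance proxy $C(n|u|^2/H+\sum_lA_l^2)$. The conditioning at most doubles moments, so Khintchine's inequality gives, for each pairing, $\|A_l^2\|_{L^3}\le C\sum_{i\in\text{block }l}a_i^2$. The triangle inequality in $L^3$ now yields the bound.

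Multiplying $\chi$ by an independent uniform sign preserves both properties and makes the treatment probabilities $1/2$. The claim about the CRE is Khintchine's inequality given the pairing. ∎

### A.3 Proof of Lemma 3

We use the characteristic-function method of Esseen and Halász. Put $s=96r/m$, $\Psi(w)=\mathbb Ee^{i\sqrt s\langle w,\xi_1\rangle}$ and $W\sim\mathcal N(0,I_d)$. The probability in question is at most
$$e^{r}\,\mathbb E\exp\Big(-\frac s2\Big|\sum_i\xi_i-u\Big|^2\Big)\le e^r\,\mathbb E|\Psi(W)|^m .$$

The function $F(w)=(1-|\Psi(w)|^2)^{1/2}$ is the standard deviation of $e^{i\sqrt s\langle w,\xi_1\rangle}$, so it is $\sqrt{s\lambda}$-Lipschitz. If $|\xi_1-\xi_2|<1/2$, then $\langle\xi_1,\xi_2/|\xi_2|\rangle>1/2$, an event of probability at most $4\lambda$. Therefore
$$\mathbb EF(W)^2=1-\mathbb Ee^{-s|\xi_1-\xi_2|^2/2}\ge(1-4\lambda)(1-e^{-s/8}).$$
By the Gaussian Poincaré and concentration inequalities, with probability at least $1-e^{-3r}$,
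$$F(W)\ge\{(1-4\lambda)(1-e^{-s/8})\}^{1/2}-\sqrt{s\lambda}-\sqrt{6rs\lambda}.$$
The ratio $\{(1-e^{-s/8})^{1/2}-(1-e^{-s/16})^{1/2}\}/\sqrt s$ is bounded away from zero on $(0,96A]$. For small $c_A$, the right side is therefore at least $(1-e^{-s/16})^{1/2}$. On that event $|\Psi(W)|^m\le e^{-sm/32}=e^{-3r}$. The probability is thus at most $2e^{-2r}\le e^{-r}$. ∎

### A.4 Proof of Theorem 1

Let $P$ be the law of $X_1$, and write $H(\beta,t)=\{x:\beta^\top x\le t\}$ for $\beta\in\mathbb S$. In this subsection, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\sigma)$.

**Step 1. A regular event.** The integral of $(1+|x|)f(x)$ over a hyperplane is uniformly bounded. Translating and rotating one hyperplane into another therefore gives
$$P\{H(\beta,t)\,\triangle\,H(\beta',t')\}\le C(|\beta-\beta'|+|t-t'|).\tag{A.1}$$
Put $a=\min(\alpha,1-\alpha)/2$ and choose $R$ with $P(|x|>R)<a/4$. Let $N(A)$ count the $X_i$ in $A$. Let $\mathcal E$ be the event that $N(|x|>R)\le an_1$ and that
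$$N(A)\le2nP(A)+C\log n,\qquad nP(A)\le2N(A)+C\log n\tag{A.2}$$
for all symmetric differences $A$ of two halfspaces. These sets form a Vapnik–Chervonenkis class, so $\mathbb P(\mathcal E)\to1$ by the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Section 5.1).

On $\mathcal E$, the pooled quantile $q(\beta)$ of the scores lies in $[-R,R]$, and so do $\hat q_1(\beta)$ and $\hat q_0(\beta)$ for every assignment. The density of $\beta^\top X_1$ is bounded above and below on $[-R,R]$, uniformly in $\beta$. Hence every interval $T\subset[-R,R]$ of length $y$ satisfies
$$cny-C\log n\le\#\{i:\beta^\top X_i\in T\}\le Cny+C\log n.\tag{A.3}$$

Suppose $q(\beta')>q(\beta)$. By (A.1) and (A.2), at most $Cn|\beta-\beta'|+C\log n$ of the scores $\beta'^\top X_i$ lie strictly between these two values. Thus (A.3) gives $|q(\beta)-q(\beta')|\le L|\beta-\beta'|+C\log n/n$ for a constant $L$. Let $\mathcal T$ be the set of $L$-Lipschitz functions $\mathbb S\to[-R,R]$. The function $\inf_{\beta'}\{q(\beta')+L|\beta-\beta'|\}$ belongs to $\mathcal T$ and is uniformly within $C\log n/n$ of $q$.

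We will prove that there is $c_0>0$ such that, for all large $n$, every fixed $z\in\mathcal Z$ and every integer $1\le r\le2n$,
$$\mathbb P\big(\mathcal E,\ Q(z)\le c_0n^{-1}r^{-1/(K-1)}\big)\le2e^{-r}.\tag{A.4}$$
Here the probability is over the covariates. Call the event in (A.4) $\mathcal B$.

**Step 2. Decoupling the two groups.** Let $t$ be the $L^2(\sigma)$ projection of $\hat q_0$ onto the closed convex set $\mathcal T$. It depends only on the control covariates, so it is independent of the treated covariates. Define
$$\varphi_x(\beta)=\mathbb 1\{\beta^\top x\le t(\beta)\}.$$
The pooled quantile lies between the two sample quantiles. So on $\mathcal E$ we have $\|t-\hat q_0\|\le\sqrt Q+C\log n/n$, and hence $\|t-\hat q_1\|\le2\sqrt Q+C\log n/n$.

The sum $\sum_{z_i=1}\varphi_{X_i}(\beta)$ differs from $k'$ by at most the number of scores in the closed interval between $t(\beta)$ and $\hat q_1(\beta)$. Also $nr^{-1/(K-1)}\ge c\sqrt n\gg\log^2n$. By (A.3), on $\mathcal B$ and for large $n$,
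$$\Big\|\sum_{z_i=1}\varphi_{X_i}-k'\Big\|^2\le C_1c_0\,n\,r^{-1/(K-1)},\tag{A.5}$$
where $C_1$ does not depend on $c_0$.

Call $x$ *active* if $|x|\le R$ and $a/2\le\int\varphi_x\,d\sigma\le1-a/2$. We claim that on $\mathcal B$ at least $an_1$ treated points are active. The halfspaces $H(\beta,t(\beta))$ and $H(-\beta,t(-\beta))$ either are disjoint or cover $\mathbb R^K$. If they contain $N$ and $N'$ treated points, their symmetric difference therefore contains at least
$$2\min(k',n_1-k')-|N-k'|-|N'-k'|$$
treated points. Put $\nu(x)=\sigma\{\beta:\varphi_x(\beta)\ne\varphi_x(-\beta)\}$. Integrating over $\beta$ and using (A.5) gives
$$\sum_{z_i=1}\nu(X_i)\ge4an_1-O(\sqrt n)\ge3an_1 .$$
So at least $2an_1$ treated points have $\nu\ge a$. Since $\nu(x)\le2\min(\int\varphi_x,\,1-\int\varphi_x)$ and at most $an_1$ points have $|x|>R$, the claim follows.

**Step 3. Most active points lie far from the leading eigenspace.** Fix $t\in\mathcal T$; all constants in this step are uniform in $t$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[\varphi_X\otimes\varphi_X]$, where $X\sim P$, with orthonormal eigenfunctions $e_j$.

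Partition $\mathbb S$ into at most $j$ cells of diameter $Cj^{-1/(K-1)}$, and approximate $\varphi_X$ by its value at one point of each cell. By (A.1), this approximation in a space of dimension at most $j$ has mean squared error at most $Cj^{-1/(K-1)}$. The same bound then holds for $\sum_{i>j}\lambda_i$, and so
$$\lambda_j\le Cj^{-K/(K-1)}.\tag{A.6}$$

Next we test $\varphi_x$ against finite differences, a device from Chazelle, Matoušek and Sharir (1995). For $\ell\ge1$, let
$$\psi=\sum_{j=0}^K(-1)^j\binom Kj\mathbb 1_{(j-1,\,j]},\qquad\psi_x(\beta)=\psi\big(\ell\{\beta^\top x-t(\beta)\}\big).$$
These functions have three properties:
$$\mathbb E\|\psi_X\|^2\le\frac C\ell,\qquad \langle\varphi_x,\psi_x\rangle\ge\frac c\ell\ \text{ for active }x,\qquad \mathbb E\langle\psi_X,e\rangle^2\le\frac{C\|e\|^2}{\ell^{K}}.\tag{A.7}$$

The first follows from (A.1). For the second, $\langle\varphi_x,\psi_x\rangle$ is the measure of $\{\beta:-1/\ell<\beta^\top x-t(\beta)\le0\}$. The function $\beta^\top x-t(\beta)$ is $(R+L)$-Lipschitz, and it is positive on a set of measure between $a/2$ and $1-a/2$. By the isoperimetric inequality on $\mathbb S$, enlarging that set by the distance $1/\{\ell(R+L)\}$ adds measure at least $c/\ell$.

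The third is the admissibility calculation for ridge functions (Candès, 1999). We have $|\hat\psi(\omega)|=|2\sin(\omega/2)|^{K+1}/|\omega|$, so $\int|\hat\psi|^2|\omega|^{1-K}d\omega<\infty$. For a Schwartz function $w$ on $\mathbb R^K$, the Fourier slice theorem and the Cauchy–Schwarz inequality give
$$\Big|\int w(x)\psi_x(\beta)\,dx\Big|^2\le C\Big(\int|\hat w(\omega\beta)|\,\frac{|\hat\psi(\omega/\ell)|}{\ell}\,d\omega\Big)^2\le \frac{C}{\ell^{K}}\int|\hat w(\omega\beta)|^2|\omega|^{K-1}d\omega .$$
The integral of the right side over $\beta$ is $C\ell^{-K}\int w^2$. By duality, $\int\langle\psi_x,e\rangle^2dx\le C\ell^{-K}\|e\|^2$. As $f$ is bounded, (A.7) follows.

Fix $\eta>0$ with $2\eta^{a/2}\le e^{-4}$. For an integer $J\ge1$ put $\rho=\delta J^{-1/(K-1)}$, where $\delta$ is chosen below. Let $\Pi$ be the projection onto $e_{J+1},\dots,e_{J'}$, with $J'$ so large that $\sum_{j>J'}\lambda_j\le\rho$. Define
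$$G=\{x:\|\Pi\varphi_x\|^2\ge\rho\},\qquad B=\{x\text{ active}\}\setminus G .$$
Split $\langle\varphi_X,\psi_X\rangle$ over the ranges $j\le J$, $J<j\le J'$ and $j>J'$. The Cauchy–Schwarz inequality and (A.7) give
$$\frac{c\,P(B)}\ell\le\mathbb E\big[\mathbb 1_B(X)\langle\varphi_X,\psi_X\rangle\big]\le C\ell^{-K/2}\sum_{j\le J}\sqrt{\lambda_j}+C\sqrt{\rho/\ell}.$$
Since $K\ge3$, (A.6) bounds the sum by $CJ^{(K-2)/(2K-2)}$. Taking $\ell=MJ^{1/(K-1)}$, we get
$$P(B)\le CM^{-(K-2)/2}+C\sqrt{\delta M}.$$
Choose $M$ large and then $\delta$ small, independently of $J$ and $t$, so that $P(B)\le\eta$.

**Step 4. Proof of (A.4).** Condition on the control covariates, which fixes $t$. Take $J=\lceil C_2r\rceil$ for a large constant $C_2$. On $\mathcal B$, one of the sets $B$ and $G$ contains at least $an_1/2$ treated points. A set of probability at most $\eta$ does so with probability at most $2^{n_1}\eta^{an_1/2}\le e^{-2n}\le e^{-r}$. This handles $B$, and also $G$ if $P(G)\le\eta$.

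Otherwise, condition further on which treated points fall in $G$, say $m\ge an_1/2$ of them, and on the values of the remaining points. For the points in $G$, the vectors $\xi_i=\Pi\varphi_{X_i}/\sqrt\rho$ are i.i.d. and have norm at least one. Their second moment in any unit direction is at most
$$\lambda_{J+1}/(\eta\rho)\le C/(\eta\delta J).$$
For large $C_2$, Lemma 3 applies with $A=8/a$. On $\mathcal B$, applying $\Pi$ in (A.5) gives, for a vector $u$ fixed by the conditioning,
$$\Big\|\sum_i\xi_i-u\Big\|^2\le C_1c_0\,n\,r^{-1/(K-1)}/\rho\le m/48,$$
provided that $c_0$ is small. This event has probability at most $e^{-r}$, which proves (A.4).

**Step 5. From assignments to designs.** Let $\pi_r$ be the fraction of $z\in\mathcal Z$ with $Q(z)\le c_0n^{-1}r^{-1/(K-1)}$. By (A.4) and Markov's inequality, $\mathbb P(\mathcal E,\ \pi_r>e^{-r/2})\le2e^{-r/2}$. So there is $r_0=r_0(\epsilon)$ such that, with probability at least $1-\epsilon$, we have $\pi_r\le e^{-r/2}$ for all $r_0\le r\le2n$.

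Given $p$, put $h=h(p)$ and $r=\max(r_0,\lceil2h\rceil)$. Every $D\in\mathcal D(p)$ satisfies $D(z)\le e^{h-1}/|\mathcal Z|$; when $h=n$ this holds because $|\mathcal Z|\le2^{n-1}$. The assignments counted by $\pi_r$ thus have $D$-probability at most $e^{-1}$. Since $r\le(r_0+3)h$, the first claim follows. The second follows because the worst-case risk of $D$ is at least $\mathbb E_DQ$. ∎

### A.5 Proofs of Corollary 1 and Theorem 2

Work on $\mathcal E$. Order the units by $\beta_z^\top X_i$, breaking ties arbitrarily. By (A.3),
$$|\hat q_z-q_z|\le C(|\rho_z-k|+\log n)/n.\tag{A.8}$$
For the CRE, Lemmas 1 and 2 with $\Delta=n$ give $\mathcal R_n(1,\mathcal Y_{\rm lin})\le C/n$. Together with Theorem 1, this proves Corollary 1. It also proves the upper bound of Theorem 2 for $p>1/4$.

Let $p\le1/4$. Put $H=\min\{\lfloor\log_4(1/p)\rfloor,\,n/2\}$, which has the order of $h(p)$. Choose an integer $J\ge0$ with $2^J\le H^{1/(K-1)}<2^{J+1}$.

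The linear orderings of the $X_i$ are those of the $U_i$, whose density also satisfies Assumption 1. Let $z_\alpha$ be the $\alpha$-quantile of one coordinate of $U_1$, and let $H_\beta=H(\beta,z_\alpha)$. By the maximal inequality for Vapnik–Chervonenkis classes, with probability at least $1-\epsilon/3$, every $H_\beta$ contains $k+O(\sqrt n)$ of the $U_i$. These units and the first $k$ units $S_k(\beta)$ form nested sets, so the two sets differ in $O(\sqrt n)$ units.

For $0\le j\le J$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\mathbb S$. For $j\ge1$, give each $\gamma\in\mathcal N_j$ a nearest parent $\gamma'\in\mathcal N_{j-1}$ and put $d_{j,\gamma}=\mathbb 1_{H_\gamma}-\mathbb 1_{H_{\gamma'}}$. Put $d_{0,\gamma}=\mathbb 1_{H_\gamma}$.

If $j\ge1$ and $d_{j,\gamma}(x)\ne0$, then $x\ne0$ and $\gamma$ is within $C2^{-j}$ of $\{\beta\in\mathbb S:\beta^\top x=z_\alpha\}$, a sphere of dimension at most $K-2$. For each $x$ there are thus at most $C2^{j(K-2)}$ such $\gamma$. As $K\ge3$, the vector
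$$v(x)=\big(2^{(J-j)/4}d_{j,\gamma}(x)\big)_{j,\gamma}$$
satisfies $|v(x)|^2\le C2^{J(K-2)}$.

Given $\beta$, let $\gamma_J$ be its nearest point in $\mathcal N_J$. Let $u_\beta$ have the entry $2^{-(J-j)/4}$ at the ancestor of $\gamma_J$ in $\mathcal N_j$, for each $j\le J$, and zeros elsewhere. Then $|u_\beta|\le C$ and $\langle u_\beta,v(x)\rangle=\mathbb 1_{H_{\gamma_J}}(x)$. By (A.1) and (A.2),
$$\mathbb 1\{i\in S_k(\beta)\}=\langle u_\beta,v(U_i)\rangle+a_i,\qquad|a|^2\le C(n2^{-J}+\sqrt n).$$
Apply Lemma 2 to the rescaled vectors $v(U_i)$. The resulting design lies in $\mathcal D(p)$ and satisfies, for every $\beta$,
$$\|\chi(S_k(\beta))\|_{L^6}^2\le C\Big(\frac nH2^{J(K-2)}+n2^{-J}+\sqrt n\Big)\le CnH^{-1/(K-1)}.$$
Lemma 1(ii) and (A.8) give the upper bound. The lower bound is Theorem 1, applied with $\epsilon/3$. ∎

### A.6 Proof of Proposition 1(i)

A small perturbation preserves the finitely many orderings without ties. We may therefore assume that the points $(x_i,y_i)$ have distinct $x$-coordinates, that the connecting lines have distinct slopes, and that no three connecting segments share an interior point. It suffices to treat the scores $y-\theta x$ with $\theta\in\mathbb R$. The other orderings arise in the same way from the points $-X_i$, and the two factorizations can be concatenated.

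As the *time* $\theta$ increases, every pair of points swaps places once. The swap has *level* $j$ if it exchanges positions $j$ and $j+1$. Let $\mathcal G_w$ be the graph that joins two points by a segment when their swap has level in $[k-2w,k+2w]$. The next lemma is the convex-chain argument of Dey (1998), applied to several levels.

**Lemma A1.** For integers $w\ge1$, both the number of crossings in $\mathcal G_w$ and the sum of its squared degrees are at most $Cw^2n^2$.

*Proof.* For each level $j$, place a token on each of the first $j$ points at $\theta=-\infty$. At a swap of level $j$, move the token from the point leaving the first $j$ positions to the point entering them. A token moves to the right along segments of increasing slope, so it traces a convex chain. At time $\theta$ it sits at the vertex of its chain that minimizes $y-\theta x$. Each edge belongs to exactly one chain.

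A *meeting* of two chains is either a crossing of their edges or, for chains of the same level, a common vertex. A meeting lies strictly above the lower convex hull of the two chains. This is clear for a crossing. At a common vertex, one token leaves before the other arrives, so the incoming slope exceeds the outgoing slope, and the same conclusion holds.

Let $pp'$ be a hull edge below the meeting, with $p$ on the left and with slope $\theta$. By convexity, neither chain contains both endpoints. The height above the line $pp'$ strictly increases along the chain of $p$ to the right of $p$, and it strictly decreases along the other chain up to $p'$. So the two chains have only one meeting above this edge. Moreover, their tokens sit at $p$ and $p'$ at time $\theta$. The two levels and the pair $(p,p')$ therefore determine the chains and the meeting.

Each pair of levels thus has at most $n^2$ meetings, which bounds the crossings. If $t_p$ chains of one level pass through $p$, then $\sum_p\binom{t_p}2\le n^2$, and $p$ has at most $2t_p$ edges of that level. The Cauchy–Schwarz inequality over the levels bounds the squared degrees. ∎

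**Lemma A2.** Let $I$ be a set of $m$ of the points, and let $L,w\ge1$ be integers. The $n$ points can be split into *groups*, each with at most $L$ points of $I$, and time can be split into at most $1+Cn\sqrt{m/L}/w$ intervals, called *epochs*, with the following property. Each epoch has one group outside which any two of its $k$-sets differ in at most $9w$ points.

*Proof.* If $2w\ge\min(k,n-k)$, any two $k$-sets differ in at most $4w$ points, and one epoch suffices. Assume otherwise.

We use the separator theorem of Gazit and Miller (1990), in the manner of Pach, Shahrokhi and Szegedy (1996). Consider a planar graph with nonnegative vertex weights, none above $2/3$ of the total. The theorem says that it can be cut into two parts, each with at most $2/3$ of the weight, by deleting at most $C(\sum\deg^2)^{1/2}$ edges.

Turn the crossings of $\mathcal G_w$ into vertices. Give weight one to the points of $I$ and weight zero to all other vertices. Cut repeatedly until every part has weight at most $L$. The parts with weight in $((3/2)^iL,(3/2)^{i+1}L]$ are disjoint, and there are at most $(2/3)^im/L$ of them. By Lemma A1 and the Cauchy–Schwarz inequality, at most $Cwn\sqrt{m/L}$ edges are deleted in total.

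The final parts define the groups. Call a swap *mixed* if it is an edge of $\mathcal G_w$ between different groups. Each mixed swap contains a deleted edge. So time can be split into the stated number of epochs, with at most $w^2/4$ mixed swaps inside each.

Fix an epoch. Choose levels $a\in[k-2w,k-w)$ and $b\in(k+w,k+2w]$ with at most $w/4$ mixed swaps each. Call the positions $a+1,\dots,b$ the *band*; there are between $2w$ and $4w$ of them. Let $B^*$ be a group with the most points in the band at the start of the epoch.

Let $B\ne B^*$ be another group, and let $n_j$ count the points outside $B$ among the first $j$ positions. Initially $n_b-n_a\ge w$. During the epoch, each of $n_a$ and $n_b$ stays within $w/4$ of its initial value. Suppose that a point of $B$ passes from one side of the band to the other. Then it travels between positions $a+1$ and $b$ without leaving the band, and its number of predecessors outside $B$ changes by at least $w/2$. It therefore takes part in at least $w/2$ mixed swaps. Hence at most $w$ points outside $B^*$ pass through the band.

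A point on which two $k$-sets of the epoch differ either passes through the band or lies in it at one of the two times. At most $w+8w$ such points lie outside $B^*$. ∎

We now build the factorization. Fix $I$ with $|I|=m$. For a finite family $\mathcal F\subset\mathbb R^I$, let $\Gamma(\mathcal F)$ be the infimum of $(m^{-1}\sum_{i\in I}|v_i|^2)^{1/2}$ over all representations $a_i=\langle u_a,v_i\rangle$, $a\in\mathcal F$, with $|u_a|\le1$. Concatenating rescaled representations gives $\Gamma(\mathcal F\pm\mathcal F')\le\Gamma(\mathcal F)+\Gamma(\mathcal F')$. We need three further facts.

(a) If $\mathcal F$ has $E$ vectors of squared norm at most $d$, then $\Gamma^2\le d\min(1,E/m)$. To see this, take either $v_i=\sqrt d\,e_i$ or $u_a=e_a$.

(b) If $\mathcal F$ has $E$ halfplane indicators, then $\Gamma^2\le C\sqrt{E'}$, where $E'=\min(E,m)$. By the packing lemma (Matoušek, 1999, Section 5.3), halfplane indicators at mutual Hamming distance at least $2^j$ number at most $Cm^24^{-j}$, for $2^j\le m$. Take a maximal such subfamily for each $j\ge0$, until one set remains, and link each member to a nearest member at the next scale. By (a),
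$$\Gamma\le1+C\sum_j\{2^j\min(E',m^24^{-j})/m\}^{1/2}\le CE'^{1/4}.$$

(c) Suppose that $I$ is split into groups of size at most $L$, and that each vector is the restriction to one group of a difference of two halfplane indicators. Then $\Gamma^2\le C\sqrt L$. This follows from (b), using orthogonal spaces for different groups.

Put $T=m/n^{2/3}$, and let $\mathcal F$ be the family of $k$-set indicators restricted to $I$. We claim that
$$\Gamma(\mathcal F)^2\le Cn^{1/3}\times\begin{cases}T^{1/2},&T\le1,\\ T^{-1/4}(1+\log T)^2,&T>1.\end{cases}\tag{A.9}$$
The first case is (b). For the second, let $\Delta=\lceil n^{1/2}m^{-1/4}\rceil$ and $L=\Delta^2$. Let $j^*$ be the least $j\ge0$ with $2^j\ge m/L$. For $0\le j\le j^*$, apply Lemma A2 with $w=2^j\Delta$, and form $\mathcal F_j\subset\mathcal F$ by taking one $k$-set from each epoch. Then $|\mathcal F_j|\le Cm2^{-j}$. Put $\mathcal F_{-1}=\mathcal F$.

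Each member of $\mathcal F_{j-1}$ is the sum of a member of $\mathcal F_j$, a vector as in (c), and a vector of squared norm at most $9\cdot2^j\Delta$. At most $|\mathcal F_{j-1}|$ vectors of the last kind are needed. Facts (a) and (c) therefore give
$$\Gamma(\mathcal F_{j-1})\le\Gamma(\mathcal F_j)+C\sqrt\Delta,\qquad0\le j\le j^* .$$
Since $|\mathcal F_{j^*}|\le CL$, fact (b) gives $\Gamma(\mathcal F_{j^*})\le C\sqrt\Delta$. Finally, $\Delta\le2n^{1/3}T^{-1/4}$ and $m/L\le T^{3/2}$. This proves (A.9).

In a representation that attains (A.9), at least half of the points of $I$ have $|v_i|^2$ at most twice the bound. Start with all $n$ points, set such a half aside with its representation, and repeat on the remaining points. Rescale each representation so that $|v_i|\le1$, and place the representations in orthogonal spaces. Then $|u_S|^2$ is at most twice the sum of the bounds (A.9). The value of $T$ at least halves in each round, so this sum is at most $Cn^{1/3}$. ∎

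### A.7 Proof of Proposition 1(ii)

The plan is to make the $k$-sets sweep a square grid in many directions. Each grid point that enters a $k$-set must displace some other point, whose assignment could cancel its own. We prevent this by tying all the displaced points to one reference cluster.

**Step 1. The points.** Let $s$ be the largest integer with $(14s+2)s^2\le\min(k,n-k)$, so that $s$ has order $n^{1/3}$. Put $m=s^2$ and $N=14s$. We use the scores $y-\theta x$, and note that every affine function of $\theta$ is the score of some point.

Choose $N$ pairs $(\theta_g,b_g)$, each consisting of an irrational time and an integer shift, with distinct times:

- There are $2s$ *calibration* pairs. Their times are so close together that they all give the same ordering of the grid $\{1,\dots,s\}^2$. Their shifts are $0,1,\dots,s-1$ and $0,s,\dots,(s-1)s$.
- There are $12s$ *test* pairs, one for each integer $u$ with $-6s<u\le6s$. The shift is $0$. The time is so close to $u/(4s)$ that its ordering of the grid refines the ordering at $u/(4s)$.

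Number the pairs so that $\theta_1<\dots<\theta_N$, and put $v_g(\theta)=1+(-1)^{g+1}M(\theta-\theta_g)$. Take $M$ so large that the windows $\{\theta:-1\le v_g(\theta)\le2\}$ are disjoint.

We form $2N+2$ clusters of $m$ points each. A cluster consists of a center plus $\epsilon$ times a set of offsets, where $\epsilon>0$ is small.

| Cluster | Score of the center | Offsets |
|---|---|---|
| Reference $\mathsf R$ | $0$ | $(0,i)$, $1\le i\le m$ |
| Grid $\mathsf G$ | $1$ | $\{1,\dots,s\}^2$ |
| $\mathsf A_g$ | $v_g(\theta)$ | described below |
| $\mathsf B_g$ | $2v_g(\theta)-1/2$ | $(0,i)$, $1\le i\le m$ |

The scores of an offset can be prescribed freely at two different times. Choose the offsets of $\mathsf A_g$ so that its points, listed by decreasing score, are $1,\dots,m$ when $v_g=0$, and are $b_g+1,\dots,m,1,\dots,b_g$ when $v_g=1$. Finally, add $k-Nm$ distinct padding points with constant scores below $-1$, and $n-k-(N+2)m$ with constant scores above $2$.

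**Step 2. The $k$-sets.** The slopes of the $v_g$ alternate in sign and $N$ is even. So within window $g$, exactly $N/2-1$ of the other pairs $(\mathsf A_{g'},\mathsf B_{g'})$ have both centers below $-1$, and the rest have both centers above $2$. The $k$-set thus consists of a fixed set together with the lowest $2m$ points of $\mathsf R\cup\mathsf G\cup\mathsf A_g\cup\mathsf B_g$. As $v_g$ passes $0$, $1/2$ and $1$, these lowest points change as follows:
$$\mathsf B_g\cup\mathsf A_g\ \longrightarrow\ \mathsf B_g\cup\mathsf R\ \longrightarrow\ \mathsf R\cup\mathsf A_g\ \longrightarrow\ \mathsf R\cup\mathsf G.\tag{A.10}$$

For small $\epsilon$, the orderings within the exchanging clusters are strict and constant during the first and third transitions. Points are therefore exchanged one at a time. For each $0\le j\le m$, some $k$-set has the highest $j$ points of $\mathsf A_g$ replaced by the lowest $j$ points of $\mathsf R$. The same holds with $\mathsf G$ in the third transition.

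Fix a design. Let $\|\cdot\|$ be its $L^2$ norm, and let $\eta$ be the maximum of $\|\chi(S)\|$ over $k$-sets $S$. We may assume $\eta^2\le s$, since otherwise there is nothing to prove.

Let $W(j)$ be the sum of $\chi$ over the lowest $j$ points of $\mathsf R$. Let $U_g(j)$ be its sum over the lowest $j$ points of $\mathsf G$ at time $\theta_g$. Let $a_g(j)$ be its sum over the points $1,\dots,j$ of $\mathsf A_g$. Extend $W$ by $W(j+m)=W(j)+W(m)$, and extend $a_g$ likewise. Taking differences of two $k$-sets gives, for $0\le j\le m$,
$$\|W(j)-a_g(j)\|\le2\eta,\qquad\|U_g(j)-a_g(j+b_g)+a_g(b_g)\|\le2\eta .$$
Put $\lambda=W(m)/m$ and $V(j)=W(j)-\lambda j$, so that $V$ has period $m$. Then
$$\|U_g(j)-\lambda j-V(j+b_g)+V(b_g)\|\le8\eta.\tag{A.11}$$

**Step 3. Calibration.** The calibration pairs share the same $U_g$. Comparing a calibration shift $b$ with the shift $0$ in (A.11) gives
$$\|V(j+b)-V(j)-V(b)\|\le16\eta\quad\text{for all }j.$$
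Averaging over $j$ modulo $m$ shows that $\|V(b)\|\le16\eta$. Every residue modulo $m$ is a sum of two calibration shifts, so $\|V(j)\|\le48\eta$ for all $j$. For every test pair, (A.11) now yields
$$\|U_g(j)-\lambda j\|\le56\eta,\qquad0\le j\le m.\tag{A.12}$$

We also need $\lambda$ to be small. By (A.10), the sum of $\chi$ over any cluster is within $4\eta$ of $m\lambda$ in norm. Take a $k$-set from (A.10) if $k\le n-k$, and its complement otherwise. This set consists of $N$ or $N+2$ whole clusters and $O(s^2)$ padding points. Because $\sum_i\chi_i=0$, its $\chi$-sum has norm at most $\eta$ in both cases. Hence $Nm\|\lambda\|\le CN\eta+Cs^2$, and $\|\lambda\|\le1/2$ for large $s$.

**Step 4. A Fourier bound on the grid.** Put $\zeta=\chi-\lambda$ on $\mathsf G$, indexed by the offsets $(x,y)$. For $|u|<6s$, define
$$\Phi_u(t)=\sum_{x,y}\zeta(x,y)\,\mathbb 1\Big\{y-\frac{ux}{4s}\le t\Big\},\qquad\mu_u(\omega)=\sum_{x,y}\zeta(x,y)\,e^{-i\omega\{y-ux/(4s)\}} .$$
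By (A.12), $\|\Phi_u(t)\|\le56\eta$ for all $t$. All the scores lie in $(-2s,3s)$, so
$$\mu_u(\omega)=\Phi_u(3s)e^{-3is\omega}+i\omega\int_{-2s}^{3s}\Phi_u(t)e^{-i\omega t}dt .$$
Plancherel's identity gives
$$\mathbb E\sum_{|u|<6s}\int_{2\pi}^{4\pi}|\mu_u(\omega)|^2d\omega\le Cs^2\eta^2.\tag{A.13}$$

For a bound in the other direction, write $\mu_u(\omega)=\sum_xc_x(\omega)e^{iu\xi_x}$, where $c_x(\omega)=\sum_y\zeta(x,y)e^{-i\omega y}$ and $\xi_x=\omega x/(4s)$. For $\omega\in[2\pi,4\pi]$ we have $\pi|x-x'|/(2s)\le|\xi_x-\xi_{x'}|\le\pi$. As in Ingham's inequality, we use the Fejér kernel
$$F(\xi)=\sum_{|u|<6s}\Big(1-\frac{|u|}{6s}\Big)e^{iu\xi},$$
which satisfies $F(0)=6s$ and $0\le F(\xi)\le\pi^2/(6s\xi^2)$ for $|\xi|\le\pi$. It follows that
$$\sum_{x'\ne x}F(\xi_x-\xi_{x'})\le\frac{4s}3\sum_{d\ge1}d^{-2}<3s,$$
and hence
$$\sum_{|u|<6s}|\mu_u(\omega)|^2\ge\sum_{x,x'}c_x\overline{c_{x'}}\,F(\xi_x-\xi_{x'})\ge3s\sum_x|c_x(\omega)|^2 .$$
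Integrate over $\omega\in[2\pi,4\pi]$ and use Parseval's identity. The left side of (A.13) is then at least
$$6\pi s\,\mathbb E\sum_{x,y}\zeta(x,y)^2\ge6\pi s^3\,\mathbb E(1-|\lambda|)^2\ge\tfrac32\pi s^3 .$$
Therefore $\eta^2\ge cs\ge c(\alpha)n^{1/3}$. ∎

### A.8 Proof of Theorem 3

For the upper bound, apply Lemma 2 with $H=n/2$ to the vectors of Proposition 1(i). Every $k$-set then satisfies $\|\chi(S)\|_{L^6}\le Cn^{1/6}$. For $Y\in\mathcal Y_{\rm idx}$ we have $|\hat q_z-q_z|\le|\rho_z-k|/n$, with positions taken in the ordering by $\beta_z$. Lemma 1(ii) gives $\mathbb E(\hat\tau_\alpha-\tau_\alpha)^2\le Cn^{1/3}/n^2$.

For the lower bound, take the points of Proposition 1(ii) and any design. Choose a $k$-set $S$ with $\mathbb E\chi(S)^2\ge cn^{1/3}$, and a score without ties that produces it. Let both $Y_i(1)$ and $Y_i(0)$ equal the rank of unit $i$ divided by $n$. These outcomes belong to $\mathcal Y_{\rm idx}$, and $\tau_\alpha=0$. By Lemma 1(i), $|\hat\tau_\alpha|\ge|\chi(S)|/n$, so the mean squared error is at least $cn^{-5/3}$. ∎
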